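# The optimal number of projections for constrained quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many Euclidean projections a deterministic method needs to minimize a given strongly convex quadratic, to high accuracy, over a closed convex set known only through its projection. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Hessian, $\kappa=\lambda_1/\lambda_n$, and $\chi=\min_k\{k+\sqrt{\lambda_{k+1}/\lambda_{n-k}}\}$. We present a quadratic regularization cutting-plane method that reduces a known bound on the distance to the solution by a factor $\epsilon$ with $O(\chi\log(2\kappa/\epsilon))$ projections. For every Hessian with $\chi\ge100$ and every $\epsilon\le2^{-14}$, we prove that any deterministic method needs at least a constant times $\chi\log(1/\epsilon)$ projections on some polyhedron. The bounds agree up to absolute constants when also $\epsilon\le1/\kappa$. The upper bound extends to nonquadratic objectives with known matrix bounds on the Hessian, using one unconstrained proximal step per projection. For quadratics with a few large eigenvalues, a variant needs only three matrix–vector products per projection. The convex subproblems of the method do not involve the feasible set and are assumed to be solved exactly.

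**Keywords** Constrained optimization · Projection complexity · Quadratic regularization · Cutting-plane method · Linear convergence · Lower complexity bound

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\quad \text{s.t.}\quad x\in\Omega, \tag{1}$$

where the nonempty closed convex set $\Omega\subseteq\mathbb R^n$ is accessible only through the Euclidean projection $P$ onto it. The function $f$ is twice continuously differentiable, and there are positive definite matrices $\underline A,\overline A$ with

$$\underline A\preceq\nabla^2f(x)\preceq\overline A,\quad\forall\,x\in\mathbb R^n. \tag{2}$$

Our main case is $f(x)=\frac12x^TAx-b^Tx$, with $\underline A=\overline A=A$. We denote the solution by $x_*$, order eigenvalues decreasingly, and put

$$\kappa_k=\frac{\lambda_{k+1}(\overline A)}{\lambda_{n-k}(\underline A)},\qquad\kappa=\kappa_0,\qquad\chi=\min_{0\le k<n}\big\{k+\sqrt{\kappa_k}\big\}. \tag{3}$$

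Thus $\kappa_k$ is the condition number left after deleting $k$ eigenvalues at each end of the spectrum. Given $x_0$ and $R\ge\|x_0-x_*\|$, we call $x$ an *$\epsilon$-solution* if $\|x-x_*\|\le\epsilon R$, where $0<\epsilon<1$. All constants hidden in $O(\cdot)$ are absolute.

Projected Barzilai–Borwein methods [5,8] try to adapt to the spectrum through their stepsizes. Huang, Liu and Zhou [15] combined them with a quadratic regularization step and proved sublinear and R-linear convergence. They pointed out that a large Lipschitz constant can slow down optimal methods, and tested a problem with a few very large eigenvalues. They also made their expectation of efficiency conditional on projections being simple. This raises the question of which features of the spectrum determine the number of projections.

Optimal gradient methods [21] use $O(\sqrt\kappa\log(2\kappa/\epsilon))$ projections, as does Douglas–Rachford splitting [12]. Without constraints, conjugate gradients handle a few isolated eigenvalues at little extra cost [1]. Spectrum-dependent bounds for other unconstrained methods are given in [9,16,17]. With constraints, one may treat the outlying eigenspace separately. A projection in a metric that is a rank-$k$ modification of the Euclidean one reduces to a $k$-dimensional problem [3], which a cutting-plane method can solve inside an optimal method; see [24] for a related scheme. Such nesting multiplies the two costs and gives about $(k+1)\sqrt{\kappa_k}$ projections, up to logarithms. Recent work on cutting planes with adaptive dimension [13] and on complexity in fixed dimension [25] concerns gradient oracles. To our knowledge, the number of projections needed for a given Hessian has not been determined.

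In this paper we show that the two costs can be added, and that nothing better is possible. Let $N(A,\epsilon)$ be the least $N$ such that some deterministic method returns an $\epsilon$-solution of every quadratic problem (1) with Hessian $A$ after at most $N$ evaluations of $P$. The method knows $A,b,x_0,R$, may project arbitrary points, and may perform any other computation. We prove that, for absolute constants $C_1,C_2>0$,

$$C_1\,\chi\log\frac1\epsilon\le N(A,\epsilon)\le C_2\,\chi\log\frac1\epsilon\qquad\text{if }\chi\ge100,\quad\epsilon\le\min\{2^{-14},1/\kappa\}. \tag{4}$$

This holds for each individual matrix, in its own dimension, with no logarithmic gap. For example, let $\lambda_j=\max\{1,\kappa/j^2\}$ and $n\ge2\sqrt\kappa+2$. Up to logarithms, the bounds recalled above are then of order $\kappa^{1/2}$, whereas $\chi$ is of order $\kappa^{1/4}$.

The upper bound $O(\chi\log(2\kappa/\epsilon))$ holds for every $f$ satisfying (2), provided that $\underline A,\overline A$ are known and unconstrained proximal steps for $f$ are available. For a quadratic with $A\succeq\mu I$ and at most $k$ eigenvalues above a given $\ell\ge\mu$, a second variant uses $O((k+\sqrt{\ell/\mu})\log(2\lambda_1/(\mu\epsilon)))$ projections and matrix–vector products. It computes no eigenvectors. Both variants solve convex subproblems that involve neither $P$ nor $f$. We assume exact solutions of these subproblems and do not count their cost.

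The method is described in Section 2 and analyzed in Section 3. Section 4 contains the lower bound, and Section 5 concludes.

## 2 Quadratic regularization cutting-plane method

We first describe a method that locates an unknown point $v_*$ in a finite-dimensional space $\mathcal H$ with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A *cut* at $v_i$ is a pair $(g_i,\delta_i)\in\mathcal H\times[0,\infty)$ such that

$$q_i(v_*)\le0,\qquad\text{where}\quad q_i(v)=|v-v_i|^2+\langle g_i,v-v_i\rangle+\delta_i. \tag{5}$$

We assume that there are $K,\Theta\ge1$ and an orthogonal projector $\Pi$ of rank at most $d$ such that all cuts satisfy

$$|(I-\Pi)g_i|^2\le K\delta_i,\qquad|g_i|^2\le K\Theta\delta_i. \tag{6}$$

The method uses $K$, but not $\Pi$, $d$ or $\Theta$. Define

$$\gamma_i(v)=\langle g_i,v_i-v\rangle,\qquad\Psi(M)=\operatorname{tr}(M-I)-\log\det M\ge0\quad(M\succ0).$$

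**Algorithm 1**

**Step 1.** Given $v_0$, $R_0\ge|v_0-v_*|$ and $\epsilon_0\in(0,1)$, set $q_0(v)=|v-v_0|^2-R_0^2$, $c=v_0$, $r=R_0/2$ and $t=0$.

**Step 2.** Let $c_t$ minimize $Q_t=\max_{0\le i\le t}q_i$, and let $\rho_t=-Q_t(c_t)$. If $\rho_t\le\epsilon_0^2R_0^2$, return $c_t$.

**Step 3.** If $\rho_t\le r^2$, set $c=c_t$ and $r=\sqrt{\rho_t}/2$. In either case set $\sigma=r/(2\sqrt K)$.

**Step 4.** Find the solution $(v_{t+1},B_{t+1})$ and the value $\Phi_t$ of

$$\begin{aligned}\min_{v,\ B\succ0}\quad&|v-c|^2/\sigma^2+\Psi(B^2)\\ \text{s.t.}\quad&Q_t(v)\le-r^2/2,\qquad\sigma|Bg_i|\le\gamma_i(v),\quad1\le i\le t.\end{aligned} \tag{7}$$

**Step 5.** Compute a cut at $v_{t+1}$. If $g_{t+1}=0$, return $v_{t+1}$. Otherwise increase $t$ by one and go to Step 2.

Step 2 intersects balls, as geometric descent does [6]. Step 4 is a regularized form of the inscribed ellipsoid method [23]; a similar subproblem appears in confidence-weighted learning [7].

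Problem (7) is strictly convex and coercive. Since $\rho_t>r^2$ in Step 4, the point $c_t$ with a small multiple of $I$ is strictly feasible. By uniqueness and reflection symmetry, $v_{t+1}-v_0$ lies in the span of $g_1,\dots,g_t$, and $B_{t+1}$ is the identity on its orthogonal complement. Hence Steps 2 and 4 need only the Gram matrix of the $g_i$.

Because $Q_t(v)-|v|^2$ is convex,

$$Q_t(v)\ge-\rho_t+|v-c_t|^2. \tag{8}$$

In particular $|c_t-v_*|^2\le\rho_t$, so any returned point is within $\epsilon_0R_0$ of $v_*$.

We now generate cuts for (1) with one projection each. Both constructions use

$$(P(y)-P(y'))^T\big(y-y'-P(y)+P(y')\big)\ge0. \tag{9}$$

The first rests on the residual inequality behind Douglas–Rachford splitting and projection–contraction methods [12,14].

**Lemma 1** *Fix $0\le k<n$, and let $\alpha=(\lambda_{k+1}(\overline A)\lambda_{n-k}(\underline A))^{-1/2}$ and $M=\alpha\overline A+(\alpha\underline A)^{-1}$. Equip $\mathbb R^n$ with $\langle v,v'\rangle=\frac12v^TM^{-1}v'$ and set $v_*=x_*+\alpha\nabla f(x_*)$. Given $v$, solve $x+\alpha\nabla f(x)=v$ and put*

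$$s=x-P(x-\alpha\nabla f(x)),\qquad g=2Ms,\qquad\delta=\|s\|^2.$$

*Then $(g,\delta)$ is a cut at $v$, and (6) holds with $d=2k$, $K=1+4\sqrt{\kappa_k}$ and $\Theta=4\kappa$. Moreover, $2I\preceq M\preceq2\kappa I$.*

*Proof* Let $X=x-x_*$ and $Y=\alpha(\nabla f(x)-\nabla f(x_*))$, so that $v-v_*=X+Y$. Since $x_*=P(x_*-\alpha\nabla f(x_*))$, (9) gives $(X-s)^T(s-Y)\ge0$. That is,

$$\langle g,v-v_*\rangle\ge\delta+X^TY.$$

We have $Y=\alpha HX$ with $\underline A\preceq H\preceq\overline A$. By the Cauchy–Schwarz inequality,

$$2X^TY\ge X^T(\alpha\underline A)X+Y^T(\alpha\overline A)^{-1}Y\ge(X+Y)^TM^{-1}(X+Y).$$

Thus $X^TY\ge|v-v_*|^2$, which proves (5).

The number $1/\alpha$ lies between $\lambda_n(\underline A)$ and $\lambda_1(\overline A)$, so $M\preceq2\kappa I$. Also $M\succeq\alpha\overline A+(\alpha\overline A)^{-1}\succeq2I$. If $2k<n$, Weyl's inequality gives $\lambda_{2k+1}(M)\le2\sqrt{\kappa_k}$. Let $\Pi$ project onto the span of the first $\min\{2k,n\}$ eigenvectors of $M$. Then (6) follows from $|g|^2=2s^TMs$ and $|(I-\Pi)g|^2=2s^T(I-\Pi)Ms$. □

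The second construction avoids linear solves by working with a pair of points, in the manner of projective splitting [10].

**Lemma 2** *Let $f(x)=\frac12x^TAx-b^Tx$, where $A\succeq\mu I$, $\mu>0$, and at most $k$ eigenvalues of $A$ exceed $\ell\ge\mu$. Put $\bar\mu=\mu/2$, $C=A-\bar\mu I$ and $\beta=\sqrt{\ell/\bar\mu}$. Equip $\mathbb R^n\times\mathbb R^n$ with $|(x,w)|^2=\bar\mu\|x\|^2+w^TCw$ and set $v_*=(x_*,x_*)$. Given $v=(x,w)$, let $h=x-w$ and*

$$s=x-P\Big(\frac{\beta\bar\mu x-Cw+b}{(\beta+1)\bar\mu}\Big),\qquad\delta=(\beta+1)\bar\mu\|s\|^2+\frac{h^TCh}{\beta},$$

$$g=\Big((\beta+2)s+\frac{Ch}{\beta\bar\mu},\ \ s-\Big(1+\frac1\beta\Big)h\Big).$$

*Then $(g,\delta)$ is a cut at $v$, and (6) holds with $d=2k$, $K=20\beta$ and $\Theta=\lambda_1(A)/\mu$.*

*Proof* Let $X=x-x_*$ and $W=w-x_*$. At $v=v_*$ the projected point is $x_*$. So (9) gives $(X-s)^T(\beta\bar\mu s-CW)\ge\bar\mu\|X-s\|^2$. Using $X=W+h$, we rewrite this as

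$$(\beta+2)\bar\mu s^TX+(s-h)^TCW\ge\bar\mu\|X\|^2+W^TCW+(\beta+1)\bar\mu\|s\|^2.$$

Adding the identity $h^TC(X-W)/\beta=h^TCh/\beta$ yields (5).

In an eigenbasis of $C$, a coordinate $j$ with eigenvalue $\lambda$ contributes to $|g|^2$ at most

$$(18\ell+2\lambda)s_j^2+(8+2\lambda/\ell)\lambda h_j^2\le20\max\{1,\lambda/\ell\}(\ell s_j^2+\lambda h_j^2).$$

Since $\ell\|s\|^2+h^TCh\le\beta\delta$, (6) holds when $\Pi$ retains, in both factors, the coordinates with $\lambda>\ell$. □

## 3 Convergence

### 3.1 Global convergence

We use $\Phi_t$ as a potential. Each cut raises it by a constant, and a reduction of $r$ lowers it by a controlled amount.

**Lemma 3** *In (7) we have $B_{t+1}\preceq I$. If iteration $t+1$ reaches Step 4 with $c$ and $r$ unchanged, then $\Phi_{t+1}\ge\Phi_t+1/10$.*

*Proof* Use orthonormal coordinates and rescale $v$ so that $\sigma=1$. Write $(v,B)$ and $(v',B')$ for the solutions at iterations $t$ and $t+1$.

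Let $2\mu_i\ge0$ be multipliers of the constraints $|Bg_i|\le\gamma_i(v)$ at iteration $t$. Set $b_i=Bg_i/|Bg_i|$, $w_i=\mu_i|Bg_i|$ and $y=B^{-1}(v'-v)$. Stationarity of the Lagrangian in $B^2$, and its minimality in $v$ over the convex set $\{Q_t\le-r^2/2\}$, give

$$\sum_iw_ib_ib_i^T=I-B^2,\qquad(v-c)^T(v'-v)\ge-\sum_iw_ib_i^Ty. \tag{10}$$

The first relation shows that $B\preceq I$.

Let $S=(B^{-1}B'^2B^{-1})^{1/2}=I+Z$, so that $|B'g|=|SBg|$ for all $g$. If $w_i>0$, constraint $i$ is active at $(v,B)$. Its validity at $(v',B')$ then reads $b_i^Ty+|Sb_i|\le1$. Hence

$$\xi_i:=-b_i^Ty-b_i^TZb_i\ge0.$$

Sum over these indices only, and put $\xi=\sum_iw_i\xi_i$. By (10), $(v-c)^T(v'-v)\ge\xi+\operatorname{tr}((I-B^2)Z)$. Therefore

$$\begin{aligned}\Phi_{t+1}-\Phi_t&=|By|^2+2(v-c)^T(v'-v)+\operatorname{tr}(B^2(2Z+Z^2))-2\log\det S\\&\ge|By|^2+2\xi+2\big(\operatorname{tr}Z-\log\det(I+Z)\big).\end{aligned}$$

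Suppose that the left side is less than $1/10$. Then each eigenvalue $z$ of $Z$ satisfies $2(z-\log(1+z))<1/10$, which forces $-1/3<z<1/2$. On this interval $2(z-\log(1+z))\ge2z^2/3$. Thus

$$|By|^2+2\xi+\tfrac23\|Z\|_F^2<\tfrac1{10},$$

and so $|By|+\|Z\|_F<1/2$ and $\xi<1/20$. Using (10) and the Cauchy–Schwarz inequality,

$$|y|^2=|By|^2-\sum_iw_i(b_i^Ty)(\xi_i+b_i^TZb_i)\le|y|\big(|By|+\xi+\|Z\|_F\big).$$

It follows that $|y|<0.55$. However, the new cut was made at $v$. For the unit vector $b=Bg_{t+1}/|Bg_{t+1}|$ it requires $b^Ty+|Sb|\le0$, so $|y|\ge|Sb|>2/3$. This is a contradiction. □

**Lemma 4** *We always have $0\le\Phi_t\le16K+d\log\Theta$. If iteration $t+1$ replaces $r$ by $r'$, then*

$$\Phi_{t+1}\ge\Phi_t-16K-2d\log(6r/r').$$

*Proof* Consider any $v$ with $Q_t(v)\le-r^2/2$. We have $c=c_j$ and $\rho_j=4r^2$ for some $j\le t$, so (8) gives $|v-c|^2/\sigma^2\le16K$. Moreover, $\gamma_i(v)\ge\delta_i+r^2/2\ge r\sqrt{\delta_i}$ for $1\le i\le t$. By (6),

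$$\sigma|(I-\Pi)g_i|\le\gamma_i(v)/2,\qquad\sigma|g_i|\le\sqrt\Theta\,\gamma_i(v)/2. \tag{11}$$

Hence $v=c_t$ and $B^2=\Theta^{-1}\Pi+I-\Pi$ are feasible in (7). This proves the first assertion.

For the second, let $(v',B')$ solve (7) at iteration $t+1$, with parameter $\sigma'$. Put $\bar v=(v'+c_t)/2$. By convexity $Q_t(\bar v)\le-r^2/2$. Also $\gamma_i(\bar v)\ge\gamma_i(v')/2$ for $i\le t$. Since $B'\preceq I$, (11) at iteration $t+1$ gives

$$\sigma'|B'\Pi g_i|\le\sigma'|B'g_i|+\sigma'|(I-\Pi)g_i|\le\tfrac32\gamma_i(v')\le3\gamma_i(\bar v).$$

Let $\theta=r'/(6r)=\sigma'/(6\sigma)$ and $M=\theta^2\Pi B'^2\Pi+I-\Pi$. The last inequality and (11) at $\bar v$ show that $(\bar v,M^{1/2})$ is feasible at iteration $t$.

By Fischer's determinant inequality and $\Psi\ge0$, the value of $\Psi$ on a diagonal block of $B'^2$ is at most $\Psi(B'^2)$. Consequently $\Psi(M)\le\Psi(B'^2)+2d\log(1/\theta)$. We conclude that $\Phi_t\le16K+\Phi_{t+1}+2d\log(1/\theta)$. □

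**Theorem 1** *Under (5) and (6), Algorithm 1 returns a point within $\epsilon_0R_0$ of $v_*$ after at most*

$$(161K+50d)\log_2(2/\epsilon_0)+10d\log\Theta$$

*cuts.*

*Proof* Suppose that $T$ cuts have been computed, with $J$ changes of $r$. Every change at least halves $r$, and $r>\epsilon_0R_0/2$ throughout. Thus $J\le\log_2(1/\epsilon_0)$, and the numbers $\log(r/r')$ sum to at most $\log(1/\epsilon_0)$. As $\Phi_0=0$, Lemmas 3 and 4 give

$$\frac{T-1-J}{10}\le16K(J+1)+d\log\Theta+2d\big(J\log6+\log(1/\epsilon_0)\big).$$

The bound follows from $20\log12<50$. The accuracy follows from (8). □

### 3.2 Rate of convergence

We now apply Theorem 1 to (1). In both results below, one final projection makes the output feasible without increasing its distance to $x_*$.

**Theorem 2** *Let $f$ satisfy (2) with known $\underline A,\overline A$. Algorithm 1 with the cuts of Lemma 1 finds an $\epsilon$-solution using $O(\chi\log(2\kappa/\epsilon))$ projections and unconstrained proximal steps for $f$.*

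*Proof* Choose $k$ attaining the minimum in (3), and take $v_0=x_0+\alpha\nabla f(x_0)$. Then $\|v_0-v_*\|\le(1+\kappa)R$, so we may take $R_0=\kappa R$. If $x+\alpha\nabla f(x)=v$, monotonicity of $\nabla f$ gives

$$\|x-x_*\|\le\|v-v_*\|\le2\sqrt\kappa\,|v-v_*|.$$

Apply Theorem 1 with $\epsilon_0=\epsilon/(2\kappa^{3/2})$, noting that $\chi\ge1$. □

**Theorem 3** *In the setting of Lemma 2, suppose that $\mu$, $\ell$ and a bound $L\ge\lambda_1(A)$ are known. Algorithm 1 finds an $\epsilon$-solution in*

$$O\Big(\big(k+\sqrt{\ell/\mu}\big)\log\frac{2L}{\mu\epsilon}\Big)$$

*iterations, each with one projection and three products with $A$. The number $k$ need not be known.*

*Proof* Take $v_0=(x_0,x_0)$, $R_0=\sqrt L\,R$ and $\epsilon_0=\epsilon\sqrt{\bar\mu/L}$, and return the first component of the output. The bound follows from Theorem 1. The products $Cw$, $Ch$ and $Cs$ determine the new cut and its inner products with all previous cuts. □

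## 4 Lower complexity bound

In this section $f$ is quadratic with a fixed Hessian $A$. We use a resisting oracle in the sense of Nemirovski and Yudin [20]. It keeps a candidate solution and moves it after each query. The dimension is fixed, so directions have to be reused. The main task is to do this while shrinking the scale by only a constant factor in each phase of about $\chi/100$ queries.

Assume that $m=\lfloor\chi/100\rfloor\ge1$. Taking $k=\lfloor n/2\rfloor$ in (3) shows that $n>50m$. Taking $k=25m-1$ shows that $\sqrt{\kappa_k}\ge75m$. After scaling the objective, we therefore have orthogonal invariant subspaces $X_1,X_2$ of dimension $25m$ with

$$A\preceq\frac1{75m}I\ \text{ on }X_1,\qquad A\succeq75m\,I\ \text{ on }X_2. \tag{12}$$

Put $X=X_1\oplus X_2$, and let $e\perp X$ be a unit eigenvector with eigenvalue $\lambda$. Write $\varphi(x)=\frac12x^TAx$ and $\|x\|_A^2=2\varphi(x)$. For a small $\eta>0$ and a finite convex function $\psi$ on $X$, consider

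$$f(z)=\varphi(z)+e^Tz/\eta,\qquad\Omega_\psi=\{x+\tau e:\ x\in X,\ \tau\ge\eta\psi(x)\}. \tag{13}$$

### 4.1 Answering one query

Components of a query orthogonal to $X$ and $e$ do not affect its projection. So we write a query as $q+\tau e$ with $q\in X$.

A *record* is a triple $(p,\nu,y)\in X\times X\times\mathbb R$, with associated affine function $l(x)=y+\nu^T(x-p)$. It *answers* the query if, for some $\alpha\ge0$,

$$q=p+\alpha\nu,\qquad\tau+\alpha/\eta\ge\eta y,\quad\text{with equality if }\alpha>0. \tag{14}$$

When $\psi(p)=y$ and $\nu\in\partial\psi(p)$, these are the optimality conditions for $p+(\tau+\alpha/\eta)e$ to be the projection onto $\Omega_\psi$. A family of records is *consistent* if $l_j(p_i)\le y_i$ for all $i,j$.

For a *center* $c\in X$, let $l^c(x)=\varphi(c)-c^TAx$, so that $\varphi(x)+l^c(x)=\varphi(x-c)$. A record has two *slacks* at $c$:

$$u^+(c)=y-l^c(p),\qquad u^-(c)=l^c(c)-l(c).$$

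Suppose that the records are consistent and all their slacks at $c$ are nonnegative. Then the function

$$\psi^c=\max\{l^c,l_1,l_2,\dots\} \tag{15}$$

satisfies $\psi^c(p_i)=y_i$, $\nu_i\in\partial\psi^c(p_i)$ and $\psi^c(c)=-\varphi(c)$.

To treat the slacks together, put $p^+=p$, $p^-=-\nu$, $A_+=I$ and $A_-=A$. Direct expansion gives, for $a\in\{+,-\}$,

$$u^a(c+\Delta)=u^a(c)+(p^a-A_ac)^TA_{-a}\Delta-\varphi(\Delta). \tag{16}$$

**Lemma 5** *Let $c,o\in X$, $\sigma>0$ and $0\le\Gamma\le\sigma^2$. For $a=\pm$, let $D^a\subset X$ be a symmetric compact convex set with support function $h^a$, whose elements satisfy $\|\delta\|\le\sigma$ and $|\delta^TA_a(c-o)|\le\sigma^2$. Suppose that finitely many consistent records satisfy*

$$e_i^a:=u_i^a(c)-\Gamma-h^a(p_i^a-A_ao)\ge0.$$

*Then for every query there are vectors $\hat p^\pm\in X$ and numbers $\beta^\pm\ge0$ with the following property. Let $s\in X$ be any unit vector orthogonal to $\hat p^+,\hat p^-,c,Ac$ such that*

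$$3\sigma|s^Tp_i^a|\le e_i^a\qquad\forall\,i,a. \tag{17}$$

*Then some record with $p^a=\hat p^a+\beta^as$ answers the query, is consistent with the given records, and satisfies*

$$u^a(c)\ge\Gamma+h^a(p^a-A_ao)-4\sigma\beta^a. \tag{18}$$

*Proof* We answer the query in a space with one more coordinate, and then identify that coordinate with $s$. For $\delta\in D^+$ and $\delta'\in D^-$, define

$$l_\delta(x)=l^c(x)+\Gamma+\delta^T(x-o),\qquad r_{\delta'}=-\varphi(c)-\Gamma-\delta'^TAo.$$

For any record,

$$\begin{aligned}\min_\delta\ \{y-l_\delta(p)\}&=u^+(c)-\Gamma-h^+(p^+-o),\\ \min_{\delta'}\ \{r_{\delta'}-l(c+\delta')\}&=u^-(c)-\Gamma-h^-(p^--Ao).\end{aligned} \tag{19}$$

Furthermore,

$$l_\delta(c+\delta')-r_{\delta'}=2\Gamma+\delta^T(c-o)-\delta'^TA(c-o)+\delta^T\delta'\le5\sigma^2.$$

Define a finite convex function on $X\times\mathbb R$ by

$$\tilde\psi(x,\zeta)=\max\Big\{\max_i\Big[l_i(x)+\frac{e_i^-}{3\sigma}\max\{\zeta,0\}\Big],\ \max_{\delta\in D^+}l_\delta(x)-3\sigma\zeta\Big\}.$$

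Consistency and the preceding relations give

$$\tilde\psi(p_i,0)\le y_i,\qquad\tilde\psi\big(p_i,-e_i^+/(3\sigma)\big)\le y_i,\qquad\tilde\psi(c+\delta',3\sigma)\le r_{\delta'}. \tag{20}$$

Project $((q,0),\tau)$ onto the epigraph of $\eta\tilde\psi$. We obtain a point $(\hat p,\omega)$, a subgradient $(\hat\nu,-\theta)$ there, the value $y=\tilde\psi(\hat p,\omega)$, and $\alpha\ge0$. They satisfy $q=\hat p+\alpha\hat\nu$, $\omega=\alpha\theta$, and the condition on $\tau$ in (14). Set

$$\hat p^+=\hat p,\qquad\hat p^-=-\hat\nu,\qquad\beta^+=\max\{\omega,0\},\qquad\beta^-=\max\{\theta,0\}.$$

Then $\beta^+=\alpha\beta^-$ and $\beta^+\beta^-\le\omega\theta$.

Let $\hat l(x)=y+\hat\nu^T(x-\hat p)+\omega\theta$. The subgradient inequality is $\tilde\psi(x,\zeta)\ge\hat l(x)-\theta\zeta$. Together with (20) and the definition of $y$, it gives

$$l_i(\hat p)+\frac{e_i^-\beta^+}{3\sigma}\le y,\qquad\hat l(p_i)+\frac{e_i^+\beta^-}{3\sigma}\le y_i, \tag{21}$$

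$$y-l_\delta(\hat p)\ge-3\sigma\beta^+,\qquad r_{\delta'}-\hat l(c+\delta')\ge-3\sigma\beta^-. \tag{22}$$

Take the record $(\hat p+\beta^+s,\ \hat\nu-\beta^-s,\ y)$. It satisfies (14). Since $s\perp\hat p,\hat\nu$, its affine function obeys $l(x)\le\hat l(x)-\beta^-s^Tx$. Consistency now follows from (17) and (21).

Finally, $s\perp c,Ac$ and $\|\delta\|,\|\delta'\|\le\sigma$. Replacing $\hat p,\hat l$ by $p,l$ therefore lowers the left sides in (22) by at most $\sigma\beta^+$ and $\sigma\beta^-$, respectively. In view of (19), this is (18). □

To reuse directions we need a unit vector nearly orthogonal to many given ones. We use Šidák's inequality [22]: the standard Gaussian measure of an intersection of slabs symmetric about the origin is at least the product of their measures. Its use for this purpose is familiar from discrepancy theory [11].

**Lemma 6** *Let $Y$ be a Euclidean space of dimension at least $11m$. Let $T_1,\dots,T_G\subset Y$ have at most $8m$ elements each. Then some unit vector $s\in Y$ satisfies $|w^Ts|\le2^g\|w\|/\sqrt m$ for all $g$ and all $w\in T_g$.*

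*Proof* Let $\xi$ be standard Gaussian in $Y$. By the inequalities of Chebyshev and Šidák, all the bounds $|w^T\xi|\le2^g\|w\|$ hold with probability at least

$$\prod_g(1-4^{-g})^{8m}\ge(2/3)^{8m}>\exp(-4m).$$

The probability that $\|\xi\|^2\le m$ is at most

$$\mathbb E\exp(5m-5\|\xi\|^2)\le\exp(5m)\,11^{-11m/2}<\exp(-8m).$$

Choose $\xi$ in the first event and outside the second, and normalize it. □

### 4.2 The resisting oracle

Put $\Lambda=64$ and $\sigma_k=\Lambda^{-2k}$. Phase $k=0,1,\dots$ answers $m$ queries. Its successive centers are $c_{k,0}=o_k,\ c_{k,1},\dots,\ c_{k,m}=o_{k+1}$, with $o_0=0$.

Let $W_j^a$ consist of the vectors $A_a(c_{j,t}-o_j)$, $t\ge1$, generated so far. After $t$ steps of phase $k$, define

$$D_{k,t}^a=\big\{\delta\in X:\ \|\delta\|\le\sigma_k,\ \ |\delta^Tw|\le\Lambda^{j-k}\sigma_j^2\ \ \forall\,w\in W_j^a,\ j\le k\big\}.$$

Let $h_{k,t}^a$ be its support function, and put $\Gamma_{k,t}=\sigma_k^2(1-t/(2m))$. These sets decrease with $t$, and

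$$D_{k,0}^a\subseteq\Lambda^{j-k}D_{j,m}^a\qquad(j<k). \tag{23}$$

At the end of phase $j$, consider each record of that phase and each sign $a$. The support function of an intersection of a ball and slabs is the infimal convolution of their support functions. Hence $z=p^a-A_ao_j$ has a decomposition

$$z=z^\circ+\sum_{i\le j}\sum_{w\in W_i^a}\theta_ww,\qquad\sigma_j\|z^\circ\|+\sum_{i\le j}\sum_{w\in W_i^a}|\theta_w|\Lambda^{i-j}\sigma_i^2=h_{j,m}^a(z). \tag{24}$$

Fix one such decomposition and let $\zeta=z^\circ/\|z^\circ\|$, or $\zeta=0$ if $z^\circ=0$. In each later phase $k$ we monitor, at the current center $c$, the number

$$\pi_\zeta=\frac{\zeta^TA_{-a}(c-o_k)}{\Lambda^{k-j}\sigma_k}.$$

Each phase contributes $2m$ such numbers.

We maintain three properties, where $c=c_{k,t}$.

- **(P1)** $\|c-o_k\|_A^2\le\sigma_k^2t/m$, $\ \|c-o_k\|\ge6\sigma_k\sqrt t$, and $\|A_a(c-o_k)\|\le7\sigma_k\sqrt t$ for $a=\pm$.
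- **(P2)** All records are consistent, and those of phase $k$ satisfy $u^a(c)\ge\Gamma_{k,t}+h_{k,t}^a(p^a-A_ao_k)$.
- **(P3)** $\sum_\zeta\pi_\zeta^2\le t$, and $|\pi_\zeta|\le2$ for every $\zeta$ from an earlier phase.

Given consistency, they hold trivially at $t=0$. We first show that they leave ample slack for old records.

**Lemma 7** *Suppose that (P1)–(P3) have held at all centers up to and including $c=c_{k,t}$. Then every record from a phase $j<k$ satisfies*

$$u^a(c)\ge\sigma_k^2+4h_{k,0}^a(p^a-A_ao_k).$$

*Proof* Let $z=p^a-A_ao_j$ and $S=\sigma_j^2+h_{j,m}^a(z)$. By (P2), $u^a(o_{j+1})\ge S/2$. Put $\Delta=c-o_{j+1}$, so that $\|\Delta\|_A\le2\sigma_j/\Lambda^2$ by (P1). From (16),

$$u^a(c)-u^a(o_{j+1})=z^TA_{-a}\Delta-(o_{j+1}-o_j)^TA\Delta-\varphi(\Delta).$$

The last two terms have total absolute value at most $4S/\Lambda^2$.

We estimate the first term by (24). A vector $w\in W_i^a$ has the form $A_a(c'-o_i)$ with $\|c'-o_i\|_A\le\sigma_i$. Thus, for $i\le j$,

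$$|w^TA_{-a}\Delta|=|(c'-o_i)^TA\Delta|\le2\sigma_i\sigma_j/\Lambda^2\le(2/\Lambda^2)\Lambda^{i-j}\sigma_i^2.$$

These vectors contribute at most $2S/\Lambda^2$. By (P3), applied in phases $j+1,\dots,k$,

$$|(z^\circ)^TA_{-a}\Delta|\le\|z^\circ\|\sum_{i>j}2\Lambda^{i-j}\sigma_i\le4S/\Lambda.$$

Altogether, $u^a(c)\ge(1/2-4/\Lambda-6/\Lambda^2)S>S/4$.

On the other hand, $A_a(o_{i+1}-o_i)\in W_i^a$. So (23) gives

$$h_{k,0}^a(p^a-A_ao_k)\le\frac S\Lambda+\sum_{i=j}^{k-1}\Lambda^{i-k}\sigma_i^2\le\frac{3S}\Lambda.$$

Since $\sigma_k^2\le S/\Lambda$ and $13/\Lambda<1/4$, the claim follows. □

**Lemma 8** *Every sequence of queries, chosen adaptively or not, can be answered so that (P1)–(P3) hold at all times.*

*Proof* Consider $c=c_{k,t}$ with $t<m$, and write $\sigma=\sigma_k$ and $o=o_k$. By (P2) and Lemma 7, Lemma 5 applies with $\Gamma_{k,t}$ and $D_{k,t}^a$. It supplies $\hat p^a$ and $\beta^a$. We shall choose unit vectors $s_1\in X_1$ and $s_2\in X_2$, and set

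$$s=\frac{s_1+s_2}{\sqrt2},\qquad\Delta=6\sigma(s_1+A^{-1}s_2),\qquad c_{k,t+1}=c+\Delta.$$

For any such choice, (12) gives

$$s^TA_a\Delta\ge4\sigma,\qquad6\sigma\le\|A_a\Delta\|\le7\sigma,\qquad\varphi(\Delta)\le\frac{\sigma^2}{2m}. \tag{25}$$

We require $s$, $\Delta$ and $A\Delta$ to be orthogonal to the following vectors:

- $c,Ac,o,Ao,\hat p^+,\hat p^-$;
- $p_i^+$ and $p_i^-$ for the $t$ records of the present phase;
- every $\zeta$ with $|\pi_\zeta|\ge1$.

The last condition freezes constraints near their thresholds, as in [2,18]. By (P3) it concerns at most $m$ vectors, so the list has at most $3m+4\le7m$ entries. For each entry $w$ it suffices that $s_1\perp w,Aw$ and $s_2\perp w,A^{-1}w$. This leaves subspaces $Y_1\subseteq X_1$ and $Y_2\subseteq X_2$ of dimension at least $11m$.

For $1\le g\le k$, consider the at most $4m$ vectors $w$ that lie in $W_{k-g}^\pm$ or are vectors $\zeta$ of phase $k-g$. Apply Lemma 6 in $Y_1$ to the projections of $w$ and $Aw$, and in $Y_2$ to those of $w$ and $A^{-1}w$. By (12), these projections have norm at most $\|w\|$. We obtain $s_1,s_2$ with

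$$|w^Ts|\le\frac{\sqrt2\,2^g\|w\|}{\sqrt m},\qquad|w^TA_a\Delta|\le\frac{12\sigma2^g\|w\|}{\sqrt m}. \tag{26}$$

Changing the signs of both $s_1$ and $s_2$ preserves all these conditions. We may thus assume that the increments $\pi_\zeta'$ of the monitored numbers satisfy $\sum_\zeta\pi_\zeta\pi_\zeta'\le0$.

Property (P1) follows from (25) and orthogonality to $c,o,Ac,Ao$. By (26), a vector $\zeta$ from phase $k-g$ has $|\pi_\zeta'|\le12\cdot32^{-g}/\sqrt m$. Hence

$$\sum_\zeta(\pi_\zeta')^2\le288\sum_{g\ge1}1024^{-g}<1.$$

Since $\pi'_\zeta=0$ whenever $|\pi_\zeta|\ge1$, (P3) is preserved.

We next check (17). For records of the present phase its left side is zero. For $w\in W_j^a$ with $j=k-g<k$, (P1) and (26) give

$$\sigma|w^Ts|\le10\cdot2^g\sigma_k\sigma_j\le\Lambda^{-g}\sigma_j^2.$$

Thus $\sigma s\in D_{k,0}^a$. Because $s\perp A_ao$, every old record satisfies

$$3\sigma|s^Tp_i^a|\le3h_{k,0}^a(p_i^a-A_ao)\le e_i^a,$$

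where the last inequality is from Lemma 7. Lemma 5 now provides a consistent record that answers the query.

It remains to check the slacks in (P2). By (16), each slack of an earlier record of this phase decreases by exactly $\varphi(\Delta)$. For the new record, (16) and (25) give

$$u^a(c+\Delta)\ge u^a(c)+4\sigma\beta^a-\varphi(\Delta),$$

which cancels the loss in (18). Since $\varphi(\Delta)\le\Gamma_{k,t}-\Gamma_{k,t+1}$ and $h_{k,t+1}^a\le h_{k,t}^a$, (P2) is preserved. □

### 4.3 The optimal number of projections

**Theorem 4** *Let $A\succ0$ have $\chi\ge100$, and let $J\ge0$ be an integer. There are $b$ and $R>0$ with the following property for $f(x)=\frac12x^TAx-b^Tx$. For every deterministic method that uses at most $\lfloor\chi/100\rfloor J$ projections, there is a polyhedron $\Omega$ such that $\|x_*\|\le R$ and the output $\hat x$ satisfies*

$$\|\hat x-x_*\|>2^{-12J-2}R.$$

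*Proof* Use the objective in (13), with $\eta$ fixed below. Answer the queries by Lemma 8 during phases $0,\dots,J-1$, adding dummy queries if necessary, and keep these $mJ$ records. Then run phase $J$ with dummy queries only.

By Lemma 7, all slacks of the kept records are nonnegative at both $c=o_J$ and $c=o_{J+1}$. Form $\psi^c$ from these records by (15). The two polyhedra $\Omega_{\psi^c}$ give identical answers to the method, so its output is the same for both. By (P1),

$$\|o_{J+1}-o_J\|\ge6\sigma_J\sqrt m,\qquad\|c\|\le7.1\sqrt m,\qquad\varphi(c)\le2.$$

On $\Omega_{\psi^c}$ we have

$$f(x+\tau e)\ge\varphi(x)+l^c(x)+\tfrac12\lambda\tau^2=\tfrac12\|x+\tau e-c\|_A^2.$$

The point $c-\eta\varphi(c)e$ is feasible and has objective value $\frac12\lambda\eta^2\varphi(c)^2\le2\lambda\eta^2$. The solution therefore satisfies $\|x_*-c\|_A\le2\eta\sqrt\lambda$.

Fix $\eta$, depending only on $A$ and $J$, so small that this implies $\|x_*-c\|\le\sigma_J\sqrt m/2$. Both solutions then have norm at most $R=8\sqrt m$, and they are at least $5\sigma_J\sqrt m$ apart. One of them is farther than $\sigma_JR/4=2^{-12J-2}R$ from $\hat x$. □

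**Corollary 1** *If $\chi\ge100$ and $\epsilon\le2^{-14}$, then*

$$N(A,\epsilon)>\frac{\chi}{5200}\log_2\frac1\epsilon.$$

*If also $\epsilon\le1/\kappa$, then (4) holds.*

*Proof* Apply Theorem 4 with $x_0=0$ and $J=\lfloor(\log_2(1/\epsilon)-2)/12\rfloor$. We have $J\ge1$, $J\ge\log_2(1/\epsilon)/26$ and $m\ge\chi/200$. The upper bound in (4) is Theorem 2. □

In particular, consider all Hessians of order $n$ with condition number at most $\kappa$. Each has $\chi\le\min\{\sqrt\kappa,n/2+1\}$. A matrix with $\lfloor n/2\rfloor$ eigenvalues equal to $\kappa$ and the others equal to $1$ has $\chi\ge\min\{\sqrt\kappa,\lfloor n/2\rfloor\}$. When this last number is at least $100$ and $\epsilon\le\min\{2^{-14},1/\kappa\}$, the worst-case number of projections is therefore of exact order $\min\{n,\sqrt\kappa\}\log(1/\epsilon)$.

## 5 Conclusions

For a quadratic objective with $\chi\ge100$, the best deterministic linear rate per projection is $\exp(-c/\chi)$, where $c$ lies between two positive absolute constants. Outlying eigenvalues at either end of the spectrum thus have an additive cost, however large the full condition number is. No deterministic choice of stepsizes, line search, momentum or scaling improves this order while the feasible set is accessed only through Euclidean projections.

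The lower bound does not cover randomized methods, or methods that exploit an explicit description of a set such as a box. We have not optimized the constants or analyzed inexact solutions of (7). Whether the same rate can be attained with cheaper subproblems remains open.

## References

1. Axelsson, O., Lindskog, G.: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. **48**, 499–523 (1986)
2. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
3. Becker, S., Fadili, J., Ochs, P.: On quasi-Newton forward-backward splitting: proximal calculus and convergence. SIAM J. Optim. **29**, 2445–2481 (2019)
4. Bertsekas, D.P.: Nonlinear Programming, 2nd ed. Athena Scientific, Belmont (1999)
5. Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**, 1196–1211 (2000)
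6. Bubeck, S., Lee, Y.T., Singh, M.: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015)
7. Crammer, K., Dredze, M., Pereira, F.: Exact convex confidence-weighted learning. In: Advances in Neural Information Processing Systems 21 (2008)
8. Dai, Y.H., Fletcher, R.: Projected Barzilai-Borwein methods for large-scale box-constrained quadratic programming. Numer. Math. **100**, 21–47 (2005)
9. Doikov, N., Stich, S.U., Jaggi, M.: Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843 (2024)
10. Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. **111**, 173–199 (2008)
11. Giannopoulos, A.A.: On some vector balancing problems. Studia Math. **122**, 225–234 (1997)
12. Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Automat. Control **62**, 532–544 (2017)
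13. Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)
14. He, B.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
15. Huang, Y., Liu, H., Zhou, S.: Quadratic regularization projected alternating Barzilai–Borwein method for constrained optimization. Manuscript
16. Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137 (2021)
17. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
18. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
19. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd ed. Cambridge University Press, Cambridge (2013)
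20. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
21. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
22. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. **62**, 626–633 (1967)
23. Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)
24. Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. **32**, 1759–1790 (2022)
25. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)

The facts on projections and Lagrange multipliers used above can be found in [4], and the inequalities of Weyl and Fischer in [19].
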